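# A one-lemma proof of the reductions among logical settings for concept-learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Raedt's theorem orders six logical settings for concept-learning by efficient reductions. It is proved here from one lemma, which gives three equivalent ways to say that a clause has a counterexample. The proof uses a single model construction and no external theorem. It covers full clausal logic, including function symbols and non-ground examples.

**Keywords:** concept-learning, clausal logic, inductive logic programming, reductions.

## 1 Introduction

An example given to a logical learner can be an interpretation, a partial interpretation, a clause or a clausal theory, and it may come with background knowledge. The main result of [De Raedt, 1997, Theorem 6] places the resulting settings in a hierarchy. The original argument treats the reductions one at a time, with Skolemization for some and a cited result on Herbrand models for another. It leaves the equivalence between entailment and partial interpretations to the reader.

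This note starts from that equivalence, stated relative to a background theory. Firstly, it is part of a cycle of three implications, two of which are immediate, and the same cycle yields the reduction to satisfiability. Secondly, the two lowest settings then become special cases of partial interpretations. The resulting maps are De Raedt's, and the model construction is the classical one of Skolem and Herbrand. The contribution is a derivation in which one use of that construction proves the whole theorem.

Section 2 fixes the logical notation. Section 3 defines the settings and proves the lemma, and section 4 deduces the theorem. Section 5 compares the proof with earlier work, and section 6 concludes.

## 2 Logic

We work in first order logic without equality, with the usual convention that every alphabet contains a constant. For finite sets of atoms $T$ and $F$, the ***clause*** $F \leftarrow T$ states that, for all values of its variables, some atom of $T$ is false or some atom of $F$ is true. The empty clause is $\Box$. A ***clausal theory*** is a set of clauses, read as a conjunction. Entailment $\models$ and satisfiability have their ordinary first order meaning.

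A ***Herbrand interpretation*** over an alphabet $\Delta$ is a set $I$ of ground atoms over $\Delta$, namely the true ones. Its domain consists of the ground terms, so a clause is true in $I$ exactly when all its ground instances are. We call $I$ ***finite*** if its true atoms and its false atoms are both finite in number. As an example, it is then given by listing both.

A ***partial interpretation*** over $\Delta$ is a pair $(T,F)$ of sets of ground atoms, and it is finite if both sets are. An ***extension*** of it is a Herbrand interpretation $I$ over $\Delta$ with $T \subseteq I$ and $F \cap I = \emptyset$. We write
$$\overline{(T,F)} = \{t \leftarrow \;\mid t \in T\} \cup \{\leftarrow f \mid f \in F\}.$$

## 3 Concept-learning

### 3.1 The six settings

Fix an alphabet $\Sigma$. A ***hypothesis*** $H$ is any clausal theory over $\Sigma$. A ***background theory*** $B$, where there is one, is a fixed finite clausal theory over $\Sigma$. The alphabet of an example contains $\Sigma$ and may be larger. The following definitions are those of [De Raedt, 1997].

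**Definition 1** *The coverage relations $e \in_x H$ are as follows.*

| Setting | Relation | Example $e$ | $H$ covers $e$ iff |
|---|---|---|---|
| interpretations | $\in_i$ | Herbrand interpretation | $e$ is a model of $H$ |
| partial interpretations | $\in_{pi}$ | partial interpretation | some extension of $e$ is a model of $H$ |
| entailment | $\in_e$ | clause | $H \models e$ |
| intensional ILP | $\in_{int,B}$ | clause | $B \wedge H \models e$ |
| extensional ILP | $\in_{ext,B}$ | ground atom | $B \wedge H \models e$ |
| satisfiability | $\in_s$ | clausal theory | $H \wedge e$ is satisfiable |

*Here ILP stands for inductive logic programming. In the extensional setting, $B$ is a set of ground atoms.*

**Definition 2** *For a set $E$ of labelled examples, $sol_x(E)$ is the set of hypotheses that cover, under $\in_x$, all its positive and none of its negative examples. A* reduction *from $\in_x$ to $\in_y$ is a map $\rho$ on labelled examples such that $sol_x(E) = sol_y(\rho(E))$ for every $E$. It is* efficient *if it is computable in polynomial time, with polynomially bounded output size.*

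A map on examples that preserves coverage for every $H$ gives a reduction by keeping the labels. A map that reverses coverage for every $H$ gives one by flipping them. Efficient reductions are closed under composition.

### 3.2 Counterexamples to a clause

Reserve constants $s_1, s_2, \ldots$ outside $\Sigma$.

**Definition 3** *For a clause $c = (F \leftarrow T)$, let the substitution $\sigma$ send the variables of $c$, one-to-one, to the first reserved constants that do not occur in $c$. Then $c^*$ is the partial interpretation $(T\sigma, F\sigma)$, over any alphabet $\Delta$ that contains $\Sigma$ and the symbols of $c\sigma$.*

If $c$ is ground, then $c^*$ is just $(T,F)$. The next lemma holds for every choice of $\Delta$.

**Lemma 1** *For a clausal theory $K$ over $\Sigma$ and a clause $c$, the following are equivalent:*

*(a) $K \not\models c$;*

*(b) some extension of $c^*$ is a model of $K$;*

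*(c) $K \wedge \overline{c^*}$ is satisfiable.*

**Proof:** (a) ⇒ (b). Let $c = (F \leftarrow T)$. Take a model $M$ of $K$, interpreting all of $\Delta$, and values for the variables that make the atoms of $T$ true and those of $F$ false. For each variable $X$ of $c$, reinterpret the constant $X\sigma$ as the value of $X$. These constants occur in neither $K$ nor $c$, so $M$ remains a model of $K$, and
$$I = \{a \mid a \text{ is a ground atom over } \Delta \text{ that is true in } M\}$$
extends $c^*$. Every ground instance of a clause of $K$ is true in $M$, and hence in $I$, because $M$ and $I$ agree on ground atoms. Thus $I$ is a model of $K$.

(b) ⇒ (c). An extension of $c^*$ is a model of $\overline{c^*}$.

(c) ⇒ (a). A model of $\overline{c^*}$ falsifies the instance $c\sigma$ of $c$. $\Box$

**Example 1** *Let $K$ be $wet(Y) \leftarrow outside(Y) \wedge rain$, and let $c$ be $wet(X) \leftarrow outside(X)$. Then $c^* = (\{outside(s_1)\}, \{wet(s_1)\})$, and its extension $\{outside(s_1)\}$ witnesses all three statements.*

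## 4 Efficient reductions

### 4.1 The main theorem

**Theorem 1** *[De Raedt, 1997, Theorem 6] There are efficient reductions*

1. *from finite interpretations, and from extensional ILP, to entailment;*
2. *in both directions between entailment and finite partial interpretations;*
3. *from entailment, and from finite partial interpretations, to intensional ILP;*
4. *from intensional ILP to satisfiability.*

**Proof:** For $K = B \wedge H$, Lemma 1 reads
$$c \notin_{int,B} H \iff c^* \in_{pi} (B \wedge H) \iff (B \wedge \overline{c^*}) \in_s H. \tag{1}$$

*Part 4.* By the outer equivalence, $c \mapsto B \wedge \overline{c^*}$ reverses coverage.

*Parts 2 and 3.* Entailment is intensional ILP with $B = \emptyset$. So the first equivalence shows that $c \mapsto c^*$ reverses coverage between $\in_e$ and $\in_{pi}$. The same is true of $(T,F) \mapsto (F \leftarrow T)$ in the other direction, since $(F \leftarrow T)^* = (T,F)$ for ground $T$ and $F$.

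*Part 1.* By part 2, it suffices to reduce to finite partial interpretations. A finite interpretation already is one, with itself as its only extension. In the extensional setting, (1) says that a ground atom $a$ is not covered iff some Herbrand model of $H$ contains $B$ and omits $a$. That is, $a \mapsto (B, \{a\})$ reverses coverage.

*Efficiency.* Each map copies the atoms of its input, at most renaming variables to constants and attaching $B$. The new constants have indices bounded by the input size. Hence each map runs in polynomial time, and on input $e$ writes $O(1 + size(e) + size(B))$ symbols. $\Box$

The maps depend on $\Sigma$ but not on $H$. They therefore also serve for every restricted language of hypotheses.

### 4.2 Scope of the statement

The following remarks are not part of the proof. They show that three readings adopted above are forced by the theorem itself.

Firstly, $T$ and $F$ may overlap in a partial interpretation, as the original definition permits. Every hypothesis is a solution for the positive clause $p \leftarrow p$. A disjoint pair, however, is covered by the empty theory and not by $\{\Box\}$, so under either label it excludes some hypothesis. Part 2 would thus fail if disjointness were required.

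Secondly, the reduction in part 3 chooses the background theory. No reduction exists for an unsatisfiable $B$, because then all hypotheses cover all examples.

Thirdly, $\models$ cannot be confined to the Herbrand models over $\Sigma$. Suppose it were, with $\Sigma = \{p,a,b\}$. The positive clause $p(X) \leftarrow$ would have the solutions $\{\Box\}$ and $\{p(a), p(b)\}$, but neither $\{p(a), \neg p(b)\}$ nor $\{\neg p(a), p(b)\}$. Since $\{\Box\}$ covers no partial interpretation, the image of this clause under part 2 would be a negative example covered by the last two theories. It would then be a disjoint pair mentioning neither $p(a)$ nor $p(b)$. So $\{p(a), p(b)\}$ would cover it too, a contradiction.

## 5 Related work

The closest work is [De Raedt, 1997], and we know of no later proof of the whole theorem. There, the theorem collects four separate results:

- Theorem 2, on interpretations, goes through an auxiliary property derived from [Lloyd, 1987, Proposition 3.2]. That proposition says that a satisfiable set of clauses has a Herbrand model.
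- Theorem 3, on partial interpretations, is stated without proof. The correspondence indicated for it reaches only ground clauses, so a full proof needs Skolemization as well as Herbrand models.
- Theorem 4, on intensional ILP, uses the Skolemized negation of a clause.
- Theorem 5, on extensional ILP, moves the background theory into the body of the example.

Here all four are read off from (1). The auxiliary property and the external citation are not needed, and the omitted case is proved. The individual original arguments are already short, so the saving lies in having one argument in place of four. The nearest idea in that paper is its Property 3, which describes $\in_i$, $\in_{pi}$ and $\in_s$ uniformly by the existence of a model. It is used there to interpret the settings after the reductions have been established.

The two steps of (a) ⇒ (b), naming the witnesses and keeping the true ground atoms, are the textbook arguments behind Skolemization and Herbrand models [Lloyd, 1987; Nienhuys-Cheng and de Wolf, 1997]. The Skolemized complement of a clause is also familiar from inverse entailment [Muggleton, 1995].

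Other comparisons of settings address different questions. [Bouthinon *et al.*, 2006] extend the hierarchy upwards by reducing learning from satisfiability to learning from possibilities. [Frazier and Pitt, 1993] and [Khardon, 1999] study Horn hypotheses under entailment and interpretations when the learner may ask queries.

## 6 Conclusions

All the reductions in De Raedt's hierarchy follow from one fact: a theory fails to entail a clause exactly when it has a Herbrand model falsifying the Skolemized clause. Some such fact is unavoidable in verifying these maps. For the empty clause, the correctness of the map in part 2 says precisely that a clausal theory is satisfiable iff it has a Herbrand model. The proof above makes the classical construction for that statement once, and obtains the rest from the definitions.

## References

[Bouthinon *et al.*, 2006] D. Bouthinon, H. Soldano, and V. Ventos. Logical settings for concept learning from incomplete examples in first order logic. arXiv:cs/0607096, 2006.

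[De Raedt, 1997] L. De Raedt. Logical settings for concept-learning. *Artificial Intelligence*, 95(1):187–201, 1997. Statement numbers refer to the version of June 16, 1997.

[Frazier and Pitt, 1993] M. Frazier and L. Pitt. Learning from entailment: an application to propositional Horn sentences. In *Proceedings of the International Conference on Machine Learning*, 1993.

[Khardon, 1999] R. Khardon. Learning function-free Horn expressions. *Machine Learning*, 37:241–275, 1999.

[Lloyd, 1987] J.W. Lloyd. *Foundations of Logic Programming*. Springer-Verlag, 2nd edition, 1987.

[Muggleton, 1995] S. Muggleton. Inverse entailment and Progol. *New Generation Computing*, 13:245–286, 1995.

[Nienhuys-Cheng and de Wolf, 1997] S.-H. Nienhuys-Cheng and R. de Wolf. *Foundations of Inductive Logic Programming*, volume 1228 of *Lecture Notes in Artificial Intelligence*. Springer-Verlag, 1997.
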